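\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\minrk}{minrk}
\DeclareMathOperator{\tri}{tri}
\DeclareMathOperator{\hgt}{ht}
\newcommand{\NS}{\mathrm{NS}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bG}{\mathbf{G}}
\allowdisplaybreaks

\title{How Many Parties Must Share a Non-Signaling Box\\ in a Wireless Network?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yao and Jafar found the degrees of freedom (DoF) of a non-signaling (NS) assisted Coordinated Multipoint broadcast channel (CoMP BC) whose connectivity is a tree. Bipartite NS boxes suffice there, and they asked whether boxes with more parties are ever necessary. We show that they are. In a CoMP BC, a multi-antenna transmitter serves $K$ receivers over i.i.d.\ fading links and knows only the connectivity matrix $\bM$. Our main result holds for every $\bM$ under the finite-field ($\F_q$) model. With any number of adaptively wired bipartite boxes, the sum-DoF equals the triangle number $\tri(\bM)$, and the sum-capacity is within $K\log_2(6e)$ bits of $\tri(\bM)\log_2 q$. For comparison, we extend the DoF region with unrestricted NS-assistance from trees to every $\bM$, under both the $\F_q$ and the real Gaussian models. Under the $\F_q$ model, the largest sum-DoF gain of unrestricted boxes over bipartite boxes turns out to be a factor of $\Theta(K/\log K)$. For the Fano network with odd $q$, whose capacity had been posed as an open problem, the two sum-capacities are $3.5\log_2q$ and $3\log_2q+O(1)$. Over all $K$-user discrete memoryless broadcast channels, the supremum of the sum-capacity gain of unrestricted boxes over boxes that join the transmitter to at most $m$ receivers is exactly $K/m$. In particular, the known $K$-fold gain over classical coding persists against unlimited bipartite NS-assistance.
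\end{abstract}

\section{Introduction}
A non-signaling (NS) box is a shared device that correlates the outputs of several parties but cannot carry a message between them. Capacity results with NS-assistance usually allow one box shared by every party in the network. It is a much weaker assumption that each \emph{pair} of parties shares boxes, and some multipartite correlations cannot be built from bipartite boxes \cite{BP}. That fact alone says little about capacity, because a code may use any correlation that delivers the messages. We ask how the number of parties per box limits the rates of a broadcast channel (BC).

\subsection{NS-Assisted Broadcast in Prior Works}
NS-assistance does not increase the capacity of a point-to-point channel \cite{Matthews}, nor that of a BC when only the receivers are assisted \cite{FF}. Yao and Jafar \cite{YJ} showed that assisting all parties can multiply the sum-capacity of a $K$-user BC by a factor approaching $K$. This follows from their main theorem \cite[Thm.~6]{YJ}, which gives the classical and NS-assisted DoF regions of a CoMP BC with tree connectivity. The NS-assisted region is achieved with bipartite boxes. For a general connectivity matrix $\bM$ over $\F_q$, they bound the NS-assisted sum-capacity, in $q$-ary symbols, between the triangle number and the min-rank of $\bM$ \cite[Thms.~8, 9]{YJ}. Two questions remain from that work.
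\begin{enumerate}
\item[Q1.] What is the NS-assisted capacity beyond trees, for example for the Fano network?
\item[Q2.] Are boxes with more than two parties needed to achieve it?
\end{enumerate}
The same authors later proved that the NS-assisted capacity region of every discrete memoryless BC is Sato's region \cite{YJSato}. This reduces Q1 over $\F_q$ to the evaluation of a single-letter formula. Their scheme uses one box shared by all $K+1$ parties.

Less is known about Q2. For two users, \cite{YJVirtual} finds the capacity region when the transmitter shares a box with just one fixed receiver. On the binary skew-symmetric channel, time-sharing between the two resulting regions gives a sum-rate below $0.45$, whereas full assistance gives at least $0.5$ \cite[Cor.~1]{YJSato}. This is the closest earlier result that we know. It does not cover a transmitter that shares boxes with both receivers and feeds the outputs of some boxes into others. The tree scheme of \cite{YJ} uses such \emph{wirings}, so an answer to Q2 must allow them.

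\subsection{Box Size in a Wireless Network}
Our main result (Theorem \ref{thm:main}) is a converse for arbitrary wirings under the $\F_q$ model. It shows that the sum-DoF with bipartite boxes is exactly $\tri(\bM)$ for every $\bM$. Theorem \ref{thm:full} supplies the benchmark with unrestricted boxes and answers Q1. Its finite-field part can also be deduced from \cite{YJSato}, and its Gaussian part adapts the authentication idea of that paper to continuous channels.

Together the two theorems answer Q2 in the affirmative over $\F_q$. A gap appears in the Fano network for large odd $q$ (Corollary \ref{cor:fano}), and the largest sum-DoF ratio over $K$-user CoMP BCs has order $K/\log K$ (Theorem \ref{thm:gap}). For general discrete memoryless BCs we find the exact extremal gain for every box size (Theorem \ref{thm:hier}), which strengthens the factor-$K$ theorem of \cite{YJ}. All our converses for restricted boxes concern finite alphabets.

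\subsection{Notation}
Logarithms are to base $2$. We write $[n]=\{1,\dots,n\}$, $T^i=(T_1,\dots,T_i)$, $R(S)=\sum_{k\in S}R_k$ and $d(S)=\sum_{k\in S}d_k$. The transmitter is Tx and receiver $k$ is Rx-$k$. In rate bounds, $S$ ranges over the nonempty subsets of $[K]$.

\section{Problem Formulation}
\subsection{CoMP BC: $\F_q$ and Gaussian models}
We use the models of \cite{YJ}. The Tx has $B$ antennas. The connectivity matrix $\bM\in\{0,*\}^{K\times B}$ has no all-zero row. Let $N_k\subseteq[B]$ be the set of $*$ positions in row $k$, and let $\bM_S$ consist of the rows indexed by $S$. In the $\F_q$ model, Rx-$k$ observes at time $\tau$ the symbol
\begin{equation}\label{eq:channel}
Y_k^{(\tau)}=\sum_{b\in N_k}G_{kb}^{(\tau)}X_b^{(\tau)},
\end{equation}
together with its row $G_k^{(\tau)}$ of coefficients. The coefficients with $b\in N_k$ are i.i.d.\ uniform on $\F_q\setminus\{0\}$ and unknown to the Tx, and the others are zero. Symbols without a time index, such as $X,Y_k,G_k$, denote blocks of length $n$.

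In the Gaussian model the symbols are real, independent $\mathcal N(0,1)$ noise is added to \eqref{eq:channel}, and the average transmit power is at most $P$. The nonzero coefficients are i.i.d.\ with a density $f$ supported on $\{g:1/c\le|g|\le c\}$ for a constant $c$.

\begin{definition}[Rank parameters]
The triangle number $\tri(\bM)$ is the largest $t$ for which there are rows $k_1,\dots,k_t$ and columns $b_1,\dots,b_t$ with $b_i\in N_{k_i}$ and $b_j\notin N_{k_i}$ for all $j>i$. The min-rank $\minrk_q(\bM)$ is the least rank of a matrix over $\F_q$ that is nonzero exactly at the $*$ positions. For the Gaussian model, let $r_f(S)=\inf\E[\rank\widetilde\bG]$, over all random matrices $\widetilde\bG$ with rows indexed by $S$ in which row $k$ has the law of $G_k^{(1)}$. The rows may be dependent.
\end{definition}

\subsection{NS-assisted coding schemes}
The messages $W_k$, $k\in[K]$, are independent and uniform on sets of sizes $M_k$. Rx-$k$ produces an estimate $\widehat W_k$, with error probability $P_{e,k}$. An NS box is a conditional pmf of finite-valued outputs given inputs, one of each per party, such that the law of the outputs of any set of parties depends only on the inputs of that set. In an \emph{unrestricted} scheme all parties share one box. The Tx inputs the messages and obtains $X$, and Rx-$k$ inputs its observation and obtains $\widehat W_k$.

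\begin{definition}[Scheme of order $m$]\label{def:order}
For a BC with finite alphabets and $m\in[K]$, a scheme of order $m$ uses common randomness and finitely many independent NS boxes with finite alphabets. Every box held by the Tx is shared with at most $m$ receivers. Boxes held only by receivers are unrestricted.

Each party uses each of its boxes once. Its next box, its input to that box, and its final output ($X$ or $\widehat W_k$) are functions of its data, the common randomness and its earlier box outputs. The data of the Tx are the messages, and the data of Rx-$k$ are its entire observation.
\end{definition}

As usual for wirings \cite{BP,Bierhorst}, given the messages and the common randomness, the joint pmf of all channel outputs $y$ and all box outputs is
\begin{equation}\label{eq:wiring}
\mathcal N^{\otimes n}(y\mid x)\prod_j\mathcal Z_j(\text{outputs of box }j\mid\text{inputs of box }j).
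\end{equation}
Here $\mathcal N$ is the channel, and the codeword $x$ and the box inputs are those prescribed by the wiring. The number of boxes and their alphabets may grow arbitrarily with $n$. Order $1$ includes every classical scheme and every wiring of bipartite boxes.

A rate tuple is achievable if some sequence of schemes has $P_{e,k}\to0$ and $\liminf_n\frac1n\log M_k\ge R_k$ for all $k$. The closures of the achievable sets are $\mathcal C^{\NS}$ for unrestricted schemes and $\mathcal C^{(m)}$ for order $m$. A DoF tuple $d$ is achievable if there are tuples $R(q)$ in the capacity regions with $\lim R_k(q)/\log q\ge d_k$, as $q\to\infty$ through all prime powers. In the Gaussian model the normalization is $\frac12\log P$ and $P\to\infty$. The closures are $\mathcal D^{\NS}$ and $\mathcal D^{(m)}$. We write $C_\Sigma$ and $d_\Sigma$, with the same superscripts, for the largest sums.

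\section{Results}
\subsection{General Connectivity: Unrestricted Boxes}
\begin{theorem}[Regions with unrestricted boxes]\label{thm:full}
For every $\bM$, under the $\F_q$ model,
\begin{align}
\mathcal C^{\NS}(q)&=\{R\in\mathbb R_+^K: R(S)\le\minrk_q(\bM_S)\log q\ \ \forall S\},\label{eq:capq}\\
\mathcal D^{\NS}&=\{d\in\mathbb R_+^K: d(S)\le\textstyle\min_q\minrk_q(\bM_S)\ \ \forall S\}.\label{eq:dofq}
\end{align}
Under the Gaussian model,
\begin{equation}\label{eq:dofG}
\mathcal D^{\NS}=\{d\in\mathbb R_+^K: d(S)\le r_f(S)\ \ \forall S\}.
\end{equation}
\end{theorem}
The proof is in Appendix \ref{app:full}. In a tree network, distinct rows of $\bM$ form a triangular system. Each rank parameter of $\bM_S$ is then the number of distinct rows in $S$, and we recover the NS-assisted regions of \cite[Thm.~6]{YJ}.

Beyond trees, the Gaussian DoF can depend on the fading law. Let $N_1=\{1,2\}$, $N_2=\{2,3\}$ and $N_3=\{1,3\}$. If $f$ is supported on positive numbers, every channel matrix has positive determinant, so $d_\Sigma^{\NS}=3$. If $f$ is symmetric, take the rank-two matrix with rows $(1,1,0)$, $(0,1,1)$, $(1,0,-1)$ and scale its columns by independent samples from $f$. This gives $r_f([3])=2$, and $d_\Sigma^{\NS}=2$.

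\subsection{General Connectivity: Bipartite Boxes}
\begin{theorem}[Triangle converse]\label{thm:main}
Under the $\F_q$ model, for every $\bM$, $q$ and $m\in[K]$, every $R\in\mathcal C^{(m)}(q)$ satisfies
\begin{equation}\label{eq:main}
R(S)\le m\,\tri(\bM_S)\log(eq)+|S|\log6\qquad\forall S.
\end{equation}
For $m=1$,
\begin{equation}\label{eq:main1}
\tri(\bM)\log q\ \le\ C_\Sigma^{(1)}(q)\ \le\ \tri(\bM)\log q+K\log(6e),
\qquad d_\Sigma^{(1)}=\tri(\bM),
\end{equation}
and the lower bound is achieved with bipartite boxes alone.
\end{theorem}
The lower bound is the successive encoding scheme of \cite[Thm.~9 and App.~B.3]{YJ}. The upper bound in \eqref{eq:main1} follows from \eqref{eq:main} because $\tri(\bM)\le K$. We prove \eqref{eq:main} in Appendix \ref{app:main}, and comment on the argument here.
\begin{enumerate}
\item The same-marginals bounds of \cite{YJ,YJSato} hold for all boxes, so they cannot detect box size. We instead list the messages and the box outputs of the Tx in the order in which it obtains them. Rx-$k$ can profit only from the entries that involve its own message or its own boxes (Lemma \ref{lem:owner}).
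\item The Aligned Images bound \cite{DJ,YJ} compares two output entropies up to an error of order $n$. A wiring may switch between receivers arbitrarily often, so such an error cannot be paid at every switch. We construct a genie whose total overhead does not depend on the number of switches.
\item The genie reveals the inputs on a growing union of the sets $N_k$ in each channel use. Such a union can grow at most $\tri(\bM)$ times. The construction adapts the density-restoring partition that G\"o\"os, Pitassi and Watson \cite{GPW} use in communication complexity.
\end{enumerate}

\subsection{The Gain from Multipartite Boxes}
The Fano network of \cite{YJ} has $K=B=7$. The zeros of its rows are at the lines $234$, $135$, $126$, $147$, $257$, $367$, $456$ of the Fano plane. Its triangle number is $3$, and its min-rank is $4$ when $q$ is odd \cite[Sec.~3.5]{YJ}.

\begin{corollary}[Fano network]\label{cor:fano}
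For the Fano network and odd $q$,
\[
C_\Sigma^{\NS}(q)=3.5\log q,\qquad 3\log q\le C_\Sigma^{(1)}(q)\le3\log q+23.
\]
\end{corollary}
\begin{proof}
Evaluate the linear forms $z_1$, $z_2$, $z_3$, $z_2-z_3$, $z_1-z_3$, $z_1-z_2$ at the vectors $e_1$, $e_2$, $e_3$, $e_2+e_3$, $e_1+e_3$, $e_1+e_2$, $e_1+e_2+e_3$. This realizes the first six rows with rank $3$. The symmetries of the plane are transitive on lines, so $R(S)\le3\log q$ whenever $|S|=6$. Adding these seven bounds gives $6R([7])\le21\log q$.

Any two rows have triangle number $2$. Any four lines include three that are not concurrent, and these have triangle number $3$. All seven rows have min-rank $4$. Hence $\minrk_q(\bM_S)\ge|S|/2$ for all $S$, and the tuple $R_k=\frac12\log q$ lies in \eqref{eq:capq}. The second claim follows from Theorem \ref{thm:main}, since $3\log e+7\log6<23$.
\end{proof}

Thus neither of the two bounds of \cite{YJ} is tight for this network. The next theorem shows that much larger gaps are typical, in every characteristic at once. Its lower bound uses zero-pattern counting, which has been applied to related rank problems in \cite{ABGMM}.

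\begin{theorem}[Extremal gain in a CoMP BC]\label{thm:gap}
Consider the $\F_q$ model. If $\bM$ is uniform on $\{0,*\}^{K\times K}$, then with probability tending to $1$ as $K\to\infty$,
\[
d_\Sigma^{\NS}\ge K/16\qquad\text{and}\qquad d_\Sigma^{(m)}\le4m\log K\quad\forall m\in[K].
\]
For all sufficiently large $K$, the supremum over connectivity matrices with $K$ rows and any number of columns satisfies
\[
\frac{K}{64\log K}\ \le\ \sup_{\bM}\frac{d_\Sigma^{\NS}}{d_\Sigma^{(1)}}\ \le\ \frac{3K}{\log K}.
\]
\end{theorem}
\begin{proof}
A union bound gives $\Pr(\tri(\bM)\ge t)\le K^{2t}2^{-t(t+1)/2}$, which tends to zero for $t=\lceil4\log K\rceil$. Theorem \ref{thm:main} then gives the bound on $d_\Sigma^{(m)}$.

We use the following case of Nelson's theorem \cite[Thm.~2.1]{Nelson}. Consider $N$ polynomials in $v$ variables, of degree at most $2$, with coefficients in $\{0,\pm1\}$. If
\[
\kappa>\binom{2N+v}{v}\big(\log(3\kappa)+2N\log(eN)\big),
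\]
then they have at most $\kappa$ zero patterns over all fields together.

Fix $S$, and put $s=|S|$ and $r=\lfloor s/16\rfloor$. An $s\times K$ matrix of rank at most $r$ is a product of an $s\times r$ and an $r\times K$ matrix. Its $N=sK$ entries are such polynomials in $v=r(s+K)\le N/8$ variables. Since $\binom{2N+v}{v}\le(17e)^{N/8}<2^{0.7N}$, we may take $\kappa=\lceil2^{0.8N}\rceil$ when $K$ is large. (If $r=0$ there is only one pattern.) So the probability that $\minrk_q(\bM_S)\le|S|/16$ for some $S$ and some $q$ is at most $\sum_{s\ge1}K^s2^{1-0.2sK}$, which tends to zero. Outside this event $\bM$ has no zero row, and the tuple $d_k=1/16$ lies in \eqref{eq:dofq}. This proves the first claim and the lower bound on the supremum.

For the upper bound, let $t=\tri(\bM)=d_\Sigma^{(1)}$. If $t=1$, all rows are equal and the ratio is $1$. Let $t\ge2$, fix $S$, and put $a=|S|^{1/t}$. Start with $F=S$. While some column is zero on at least $|F|/a$ rows of $F$ but not on all of them, replace $F$ by those rows. After $j$ steps, choose one discarded row from each step and one surviving row. These rows form a triangular system with the $j$ columns used and a $*$ column of the surviving row. Hence $j\le t-1$, and the final set has $|F|\ge|S|/a^{t-1}=a$.

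Every nonzero column of $\bM_F$ now has fewer than $|F|/a$ zeros. For $q\ge|F|$, label the rows of $F$ by distinct field elements. Realize each nonzero column as the values of the monic polynomial with simple roots at the labels of its zeros and no other factors. The rank is at most $\lceil|F|/a\rceil$, so every $d\in\mathcal D^{\NS}$ has $d(F)\le2|F|\,|S|^{-1/t}$. Starting from $S=[K]$ and removing such sets $F$ one after another gives
\[
d_\Sigma^{\NS}\le2\sum_{i=1}^Ki^{-1/t}\le4K^{1-1/t}.
\]
Finally, $ue^{-u}\le1/e$ with $u=(\ln K)/t$ gives $4K^{1-1/t}/t\le4K/(e\ln K)\le3K/\log K$.
\end{proof}

In a typical large network, therefore, boxes that join the Tx to fewer than $K/(64\log K)$ receivers cannot achieve the NS-assisted sum-DoF.

\section{Extension: General Broadcast Channels}
The proof of Theorem \ref{thm:main} uses only the following property of the channel.

\begin{definition}[$\gamma$-hashing BC]
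A memoryless BC with input $x\in\F_q^B$ is $\gamma$-hashing with connectivity $\bM$ if Rx-$k$ observes $(g_k,\varphi_k(x_{N_k},g_k))$, where $g_k$ is a finite random variable independent of the input, $\varphi_k$ takes values in $\F_q$, and
\[
\Pr\big(\varphi_k(z,g_k)=\varphi_k(z',g_k)\big)\le\gamma/q\qquad\text{whenever }z\ne z'.
\]
\end{definition}

\begin{proposition}\label{prop:hash}
For a $\gamma$-hashing BC, every $R\in\mathcal C^{(m)}$ satisfies
\[
R(S)\le\min(m,|S|)\,\tri(\bM_S)\log(eq)+|S|\log(2+2\gamma)\qquad\forall S.
\]
\end{proposition}
This is proved in Appendix \ref{app:main}. We apply it to the following \emph{polynomial BC}. For $q\ge K$, fix disjoint sets $\Lambda_1,\dots,\Lambda_K\subseteq\F_q$, each of size $\lfloor q/K\rfloor$. The input is a polynomial $x$ of degree less than $K$. Rx-$k$ observes $(\alpha_k,x(\alpha_k))$, where $\alpha_k$ is drawn uniformly from $\Lambda_k$, independently in each channel use. This is a finite-field analogue of a linear antenna array with users in disjoint angular sectors.

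\begin{theorem}[Extremal gain for every box size]\label{thm:hier}
For every $m\in[K]$, the polynomial BC has
\begin{equation}\label{eq:poly}
\mathcal D^{(m)}=\{d\in[0,1]^K:d_1+\dots+d_K\le m\}.
\end{equation}
Over all $K$-user discrete memoryless BCs $\mathcal N$ with positive sum-capacity,
\[
\sup_{\mathcal N}\frac{C_\Sigma^{\NS}(\mathcal N)}{C_\Sigma^{(m)}(\mathcal N)}=\frac Km.
\]
\end{theorem}
\begin{proof}
Distinct inputs agree on at most $K-1$ points, and $\lfloor q/K\rfloor\ge q/(2K)$. So the polynomial BC is $2K^2$-hashing with the all-$*$ connectivity matrix, whose triangle number is $1$. Proposition \ref{prop:hash} gives the converse in \eqref{eq:poly}, and $C_\Sigma^{(m)}\le m\log q+O(1)$ for fixed $K$.

For achievability, choose any $m$ receivers and apply Lemma \ref{lem:box} of Appendix \ref{app:full} to them. Let $X$ be uniform, and let the test of Rx-$k$ be that all its $n$ evaluations agree with $X$. Different receivers always have different evaluation points. By interpolation, the receivers of a set $S$ all pass with probability $q^{-n|S|}$, whatever their inputs. Hence one $(m+1)$-partite box gives each of the $m$ receivers any rate below $\log q$. Time-sharing gives \eqref{eq:poly}. The case $m=K$ gives $C_\Sigma^{\NS}\ge K\log q$, so the supremum is at least $K/m$.

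Conversely, take an unrestricted scheme for any BC and keep the $m$ receivers with the largest rates. The Tx generates the other messages itself. The marginal of the box on the remaining parties is an NS box with $m$ receivers, and their error probabilities are unchanged. Thus $C_\Sigma^{(m)}\ge(m/K)C_\Sigma^{\NS}$.
\end{proof}

Classical schemes have order $1$, so the case $m=1$ contains the factor-$K$ gain of \cite[Thm.~7]{YJ}.

\section{Conclusion}
Over $\F_q$, the triangle number is the exact sum-DoF with bipartite boxes, while the min-ranks of the row subsets determine the region with unrestricted boxes. The two agree on trees and typically differ by a factor of order $K/\log K$ on large square networks. Some questions remain open. Theorem \ref{thm:main} gives the largest value of $d(S)$ with bipartite boxes for each $S$, but not the largest weighted sums. The Gaussian DoF with bipartite boxes and the classical DoF for general connectivity are also not determined here.

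\appendix
\section{Proof of Theorem \ref{thm:full}: Unrestricted boxes}\label{app:full}
\subsection{Proof of converse}
The bounds in \eqref{eq:capq} are \cite[Thm.~8]{YJ} applied to $\bM_S$.

For the Gaussian model, replace the coefficient rows of the receivers in $S$ by i.i.d.\ copies of any $\widetilde\bG$ allowed in the definition of $r_f(S)$. By non-signaling, $P_{e,k}$ depends only on the marginal channel to Rx-$k$ \cite[Thm.~2]{YJ}, so it is unchanged. As in \cite{Matthews}, compare with the experiment in which the receivers in $S$ input an independent copy of their observations. There they are all correct with probability $1/\prod_{k\in S}M_k$. Data processing for relative entropy, followed by the Gaussian maximum entropy bound, gives
\begin{align*}
\Big(1-\sum_{k\in S}P_{e,k}\Big)\sum_{k\in S}\log M_k-1
&\le I\big(X;(Y_k,G_k)_{k\in S}\big)
\le\frac n2\E\log\det(I+P\widetilde\bG\widetilde\bG^\top)\\
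&\le\frac n2\,\E[\rank\widetilde\bG]\,\log(1+KBc^2P).
\end{align*}
Hence $d(S)\le r_f(S)$.

\subsection{An authentication box}
The next lemma is a version of the authentication solution of \cite{YJSato}. We give a short proof that allows arbitrary receiver inputs.

\begin{lemma}\label{lem:box}
Let $X$ be uniform on a finite set, and let $a_k(x,y_k)\in\{0,1\}$ be tests. Suppose that for all receiver inputs $y=(y_1,\dots,y_K)$ and all nonempty $S$,
\begin{equation}\label{eq:boxcond}
\Pr\big(a_k(X,y_k)=1\ \forall k\in S\big)\prod_{k\in S}M_k\le2^{-K-2}.
\end{equation}
Then there is an NS box that gives the Tx a uniform $X$ and gives Rx-$k$ the message $W_k$ whenever $a_k(X,y_k)=1$.
\end{lemma}
\begin{proof}
Identify the message tuples with the group $\mathcal W=\prod_k\mathbb Z_{M_k}$, and let $u$ be the uniform pmf on $\mathcal W$. Let $E_S$ be the linear operator on $\mathbb R^{\mathcal W}$ that pushes a signed measure forward under the map setting the coordinates in $S$ to zero. Its $\ell_\infty$ operator norm is at most $\prod_{k\in S}M_k$.

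For fixed $y$, let $\pi_S$ be the probability that the set of passed tests is exactly $S$. Put $L_y=\sum_{S\subseteq[K]}\pi_SE_S$, where $E_\emptyset=I$. By \eqref{eq:boxcond},
\[
\|I-L_y\|\le\sum_{S\ne\emptyset}2\pi_S\prod_{k\in S}M_k\le\frac12.
\]
So $L_y$ is invertible, and $\nu_y=L_y^{-1}u=\sum_{i\ge0}(I-L_y)^iu$ satisfies $\|\nu_y-u\|_\infty\le\|u\|_\infty$. Thus $\nu_y\ge0$. Since $L_y$ preserves total mass, $\nu_y$ is a pmf.

The box draws $X$ uniformly and $D\sim\nu_y$ independently, and outputs
\[
\widehat W_k=W_k+(1-a_k(X,y_k))D_k.
\]
It suffices to check that summing out the output of any one party removes the dependence on its input. For the Tx this holds because $\widehat W-W$ has law $L_y\nu_y=u$.

For Rx-$k$, sum the identity $L_y\nu_y=u$ over coordinate $k$. This gives $L'\nu'=u'$, where $\nu'$ and $u'$ are the marginals on the other coordinates, and $L'$ is the same operator built from the other $K-1$ tests. The operator $L'$ is invertible by the same estimate and does not involve $y_k$. Hence neither $\nu'$ nor the law of $(X,(\widehat W_l)_{l\ne k})$ depends on $y_k$.
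\end{proof}

\subsection{Proof of achievability: $\F_q$ model}
Let $X$ be uniform on $\F_q^{B\times n}$. The input of Rx-$k$ consists of $n$ symbols and $n$ coefficient rows with support exactly $N_k$. Its test is that \eqref{eq:channel} holds for all $\tau$, so the true observation always passes. For any fixed inputs, the tests of $S$ impose a linear system of rank at least $\minrk_q(\bM_S)$ in each channel use. They all pass with probability at most $q^{-n\minrk_q(\bM_S)}$.

Take $R$ in the right side of \eqref{eq:capq}, $\epsilon\in(0,1)$, and $M_k=\lceil2^{n(1-\epsilon)R_k}\rceil$. Since every min-rank is at least $1$, the left side of \eqref{eq:boxcond} is at most $2^Kq^{-\epsilon n}$. Lemma \ref{lem:box} applies for large $n$, which proves \eqref{eq:capq}.

If $d$ lies in the right side of \eqref{eq:dofq}, then $d\log q\in\mathcal C^{\NS}(q)$ for every $q$. Conversely, a matrix over $\F_{q_0}$ keeps its rank over every extension field. Taking the limit along the powers of a minimizing $q_0$ gives each bound in \eqref{eq:dofq}.

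\subsection{Proof of achievability: Gaussian model}
The coefficient rows of Rx-$k$ lie in a compact set $\mathcal G_k$. Let $\rho_\delta(\bG)$ be the number of singular values of $\bG$ that exceed $\delta$. Let $r_\delta(S)$ be the infimum of $\E\rho_\delta$ over laws on $\prod_{k\in S}\mathcal G_k$ whose marginals are within L\'evy--Prokhorov distance $\delta$ of the true ones. We claim that
\begin{equation}\label{eq:lsc}
\liminf_{\delta\to0}r_\delta(S)\ge r_f(S).
\end{equation}
Take near-minimizers along a sequence that attains the lower limit. By compactness, a subsequence converges weakly to a law $Q$, which has the true marginals. For fixed $\sigma>0$, the function $\rho_\sigma$ is lower semicontinuous, and $\rho_\delta\ge\rho_\sigma$ when $\delta\le\sigma$. So the lower limit is at least $\E_Q\rho_\sigma$. As $\sigma\downarrow0$ this increases to $\E_Q\rank\ge r_f(S)$, which proves \eqref{eq:lsc}.

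Fix $\epsilon\in(0,1)$, and then $\delta>0$ such that $r_\delta(S)\ge(1-\epsilon/2)r_f(S)$ for all $S$. Let $p=\lfloor\sqrt{P/B}\rfloor$ and let $X$ be uniform on $[p]^{B\times n}$, which meets the power constraint. Rx-$k$ passes if the empirical law of its coefficient rows is within $\delta$ of the true law and
\[
\sum_\tau\big(Y_k^{(\tau)}-G_k^{(\tau)}X^{(\tau)}\big)^2\le2n.
\]
By the law of large numbers, the true observation passes with probability tending to $1$.

Consider one matrix $\bG\in\prod_{k\in S}\mathcal G_k$ and put $\rho=\rho_\delta(\bG)$. The squares of its $\rho\times\rho$ minors sum to at least $\delta^{2\rho}$, and its entries are bounded by $c$. So some $\rho\times\rho$ submatrix has least singular value at least a constant $\delta'>0$ that depends only on $\delta,c,K,B$. Condition on the inputs outside its columns, keep only its rows, and extend the sum over the remaining inputs to $\mathbb Z^\rho$. For every vector $z$ this gives
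\[
\E\,e^{-\|z-\bG X^{(\tau)}\|^2}\le p^{-\rho}\sup_{x_0\in\mathbb R^\rho}\sum_{x\in\mathbb Z^\rho}e^{-\delta'^2\|x-x_0\|^2}\le C_0\,p^{-\rho},
\]
where $C_0$ depends only on $\delta,c,K,B$.

Now fix inputs of the receivers in $S$ that meet the empirical conditions; otherwise the probability in \eqref{eq:boxcond} is zero. Their coefficient matrices satisfy $\sum_\tau\rho_\delta(\bG^{(\tau)})\ge nr_\delta(S)$. By Markov's inequality and independence over $\tau$, the tests of $S$ all pass with probability at most $(e^{2K}C_0)^np^{-nr_\delta(S)}$.

Take $d$ in the right side of \eqref{eq:dofG} and $M_k=\lceil p^{n(1-\epsilon)d_k}\rceil$. Since $r_f(S)\ge1$, the left side of \eqref{eq:boxcond} is at most $2^K(e^{2K}C_0p^{-\epsilon/2})^n$. For large $P$ this tends to zero with $n$. Hence $(1-\epsilon)d$ is achievable. \qed

\section{Proof of Theorem \ref{thm:main}: Restricted boxes}\label{app:main}
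The CoMP BC is $2$-hashing. Indeed, suppose that two inputs differ at $b\in N_k$. Given the other coefficients, at most one value of $G_{kb}^{(\tau)}$ makes the two outputs equal, and $1/(q-1)\le2/q$. So \eqref{eq:main} follows from Proposition \ref{prop:hash}, which we now prove. We keep the notation $G_k,Y_k$ for the blocks of values of $g_k,\varphi_k$.

It suffices to treat $S=[K]$. For any other $S$, discard the remaining receivers and let the Tx generate their messages, which leaves a scheme of order $\min(m,|S|)$. We also fix the common randomness at a value for which $\sum_kP_{e,k}$ is at most its average.

\subsection{What a receiver can gain from a wiring}
We encode the history of the Tx as a sequence $T_1,\dots,T_L$, and give each entry a deterministic set $S_i\subseteq[K]$ of \emph{owners}. For $i\le K$, put $T_i=W_i$ and $S_i=\{i\}$. Each use of a box by the Tx is then recorded as a round that has one slot for each of its boxes. The slot of the box actually used contains its output, and the other slots are blank. The owners of a slot are the receivers that share its box.

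Thus $|S_i|\le m$, the earlier entries determine whether a slot is blank, and $X$ is a function of $T^L$. The slots serve to make the owners deterministic even when the boxes are used in an adaptive order.

\begin{lemma}\label{lem:owner}
For every $k\in[K]$,
\[
(1-P_{e,k})\log M_k-1\le\sum_{i:\,k\in S_i}I(T_i;Y_k\mid T^{i-1},G_k).
\]
\end{lemma}
\begin{proof}
Write $y$ for a value of $(Y_k,G_k)$. For box $j$, let $(s_j,u_j)$ be the input and output of the Tx, and $(r_j,v_j)$ those of Rx-$k$. Arguments of a party that does not hold the box are omitted. Let $v=(v_j)_j$.

In \eqref{eq:wiring}, sum over the box outputs of each other receiver, in the reverse of its order of use, and then over its channel output. By non-signaling, this replaces each box by its marginal on the Tx and Rx-$k$. Summing also over $v$ in the same way gives the joint law $P(t,y)$. Under it, $y$ is the channel output for the codeword determined by $t$, and a nonblank slot of box $j$ has $P(t_i\mid t^{i-1})=\mathcal Z_j(u_j\mid s_j)$. Therefore
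\[
P(t,y,v)=P(y)\prod_{i=1}^LP(t_i\mid t^{i-1},y)\cdot\kappa(v\mid t,y),
\qquad
\kappa(v\mid t,y)=\prod_{j\text{ held by Rx-}k}\mathcal Z_j(v_j\mid r_j,s_j,u_j).
\]
Define a second law by removing the dependence on $y$ from the entries owned by $k$:
\[
Q(t,y,v)=P(y)\prod_{i:\,k\notin S_i}P(t_i\mid t^{i-1},y)\prod_{i:\,k\in S_i}P(t_i\mid t^{i-1})\cdot\kappa(v\mid t,y).
\]
If $P(t^{i-1},y)=0$, we read $P(t_i\mid t^{i-1},y)$ as $P(t_i\mid t^{i-1})$. Then $Q$ charges only sequences with $P(t)>0$, for which $\kappa$ is a well-defined pmf. Since $G_k$ is independent of $T^L$ under $P$,
\begin{equation}\label{eq:KL}
D(P\|Q)=\sum_{i:\,k\in S_i}I(T_i;Y_k,G_k\mid T^{i-1})=\sum_{i:\,k\in S_i}I(T_i;Y_k\mid T^{i-1},G_k).
\end{equation}

Fix $(y,v)$, which fixes every $r_j$, and sum $Q$ over $t_L,t_{L-1},\dots,t_{k+1}$ in that order. A nonblank slot of a box $j$ held by Rx-$k$ contributes
\[
\sum_{u_j}\mathcal Z_j(u_j\mid s_j)\,\mathcal Z_j(v_j\mid r_j,s_j,u_j)=\mathcal Z_j(v_j\mid r_j),
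\]
which by non-signaling does not depend on $t$. Any other entry contributes $1$, because when we reach it, its own conditional pmf is the only remaining factor that depends on it. Each box is used exactly once, so
\[
Q(t^k,y,v)=P(t^{k-1},y)\,\frac1{M_k}\prod_{j\text{ held by Rx-}k}\mathcal Z_j(v_j\mid r_j).
\]
Under $Q$, the message $W_k=T_k$ is therefore uniform and independent of $(y,v)$, which determines $\widehat W_k$. The event $\{\widehat W_k=W_k\}$ has probability $1/M_k$ under $Q$ and $1-P_{e,k}$ under $P$. Data processing in \eqref{eq:KL} completes the proof.
\end{proof}

Proposition \ref{prop:hash} follows by summing Lemma \ref{lem:owner} over $k$, applying the next lemma, dividing by $n$ and letting $n\to\infty$. The bound does not depend on $L$.

\begin{lemma}\label{lem:key}
Consider $n$ uses of a $\gamma$-hashing BC. Let $(X,T_1,\dots,T_L)$ be any finite random variables, jointly independent of the $G_k$. Let $S_1,\dots,S_L\subseteq[K]$ have size at most $m$. Then
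\begin{equation}\label{eq:key}
\sum_{i=1}^L\sum_{k\in S_i}I(T_i;Y_k\mid T^{i-1},G_k)\le nm\,\tri(\bM)\log(eq)+nK\log(2+2\gamma).
\end{equation}
\end{lemma}

\subsection{Dense distributions}
Let $\mathcal U$ be the family of all unions of the sets $N_k$, including $\emptyset$. For $A\in\mathcal U$, let $\hgt(A)$ be the greatest length $h$ of a chain $\emptyset=U_0\subsetneq\dots\subsetneq U_h=A$ in $\mathcal U$. Given such a chain, choose $b_i\in U_i\setminus U_{i-1}$ and then $k_i$ with $b_i\in N_{k_i}\subseteq U_i$. These form a triangular system, so $\hgt(A)\le\tri(\bM)$. (This link between the triangle number and lattice height is known; see \cite{DG}.) Also, $A\subsetneq A'$ implies $\hgt(A')\ge\hgt(A)+1$.

A \emph{configuration} is a tuple $\bA=(A^{(1)},\dots,A^{(n)})\in\mathcal U^n$. Configurations are ordered by inclusion in every coordinate. Put
\[
x_{\bA}=\big(x_b^{(\tau)}:\tau\in[n],\ b\in A^{(\tau)}\big),
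\qquad
\Phi(\bA)=\sum_\tau\hgt(A^{(\tau)})\le n\tri(\bM).
\]
Call a pmf $\mu$ on $\F_q^{B\times n}$ \emph{$\bA$-dense} if $x_\bA$ is constant on its support and
\begin{equation}\label{eq:dense}
\mu(x_{\bA'}=\alpha)\le q^{\Phi(\bA)-\Phi(\bA')}\qquad\text{for all }\bA'\supseteq\bA\text{ and all }\alpha.
\end{equation}
The next lemma adapts \cite[Sec.~3.3]{GPW}. We need a version whose entropy cost is proportional to the expected growth of $\Phi$, with no fixed cost per application.

\begin{lemma}[Restoring density]\label{lem:part}
Let $\nu$ be a pmf with $x_\bA$ constant on its support. The support has a partition into parts $\Omega_j$, with configurations $\bA_j\supseteq\bA$, such that each $\nu(\cdot\mid\Omega_j)$ is $\bA_j$-dense. Moreover, the index $J$ of the part containing $X\sim\nu$ satisfies
\[
H(J)\le\E[\Phi(\bA_J)-\Phi(\bA)]\,\log(eq).
\]
\end{lemma}
\begin{proof}
Let $V_1$ be the support. While $V_j\ne\emptyset$, choose $\bA_j\supseteq\bA$ and $\alpha_j$ to maximize
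\[
\nu\big(V_j\cap\{x_{\bA_j}=\alpha_j\}\big)\,q^{\Phi(\bA_j)}.
\]
Put $\Omega_j=V_j\cap\{x_{\bA_j}=\alpha_j\}$ and $V_{j+1}=V_j\setminus\Omega_j$. For $\bA'\supseteq\bA_j$, maximality gives
\[
\nu(\Omega_j\cap\{x_{\bA'}=\alpha\})\,q^{\Phi(\bA')}\le\nu(\Omega_j)\,q^{\Phi(\bA_j)},
\]
which is the density claim.

Let $p_j=\nu(V_j)$ and $\Delta_j=\Phi(\bA_j)-\Phi(\bA)$. Since $\bA$ itself is a candidate in the maximization, $\nu(\Omega_j)\ge p_jq^{-\Delta_j}$. Therefore
\[
H(J)\le\E[\Delta_J]\log q+\sum_j(p_j-p_{j+1})\log\frac1{p_j}.
\]
If $\Delta_j=0$, then $\bA_j=\bA$ and $\Omega_j=V_j$, so this can happen only for the last part. Put $\eta=\Pr(\Delta_J\ge1)\le\E[\Delta_J]$. Every nonempty $V_j$ contains the last part, so it has $p_j\ge1-\eta$. The last sum is thus at most
\[
\int_0^1\log\frac1{\max(z,1-\eta)}\,dz=\eta\log e.\qedhere
\]
\end{proof}

Let $c_k(\bA)=|\{\tau:N_k\subseteq A^{(\tau)}\}|$ count the channel uses in which $\bA$ covers Rx-$k$. The next lemma shows that each newly covered use reveals almost a full symbol of $Y_k$. Its proof is a collision estimate of the kind used in Aligned Images bounds \cite{DJ}.

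\begin{lemma}[Information in a partition]\label{lem:reveal}
Let $\mu$ be $\bA$-dense, and let $\nu\le2\mu$ be a pmf. Partition the support of $\nu$ into parts $\Omega_j$, with configurations $\bA_j\supseteq\bA$ such that $x_{\bA_j}$ is constant on $\Omega_j$. If $X\sim\nu$ is independent of $G_k$ and $J$ is the index of its part, then
\[
I(J;Y_k\mid G_k)\ge\E[c_k(\bA_J)-c_k(\bA)]\,\log\frac q{2+2\gamma}.
\]
\end{lemma}
\begin{proof}
Fix $j$ and a point $x^*\in\Omega_j$. Let $\Gamma$ be the set of channel uses in which $\bA_j$ covers Rx-$k$ and $\bA$ does not. It suffices to show that
\begin{equation}\label{eq:part}
\E_{G_k}D\big(P_{Y_k\mid J=j,G_k}\,\|\,P_{Y_k\mid G_k}\big)\ge|\Gamma|\log\frac q{2+2\gamma}.
\end{equation}
This is clear if $\Gamma=\emptyset$, so assume $|\Gamma|\ge1$.

Let $\theta(g)$ be the probability that $X\sim\nu$ and $x^*$ give Rx-$k$ the same outputs at all times in $\Gamma$, when $G_k=g$. Given $J=j$, this event is certain. By data processing and Jensen's inequality, the left side of \eqref{eq:part} is at least $-\log\E\,\theta(G_k)$.

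For $F\subseteq\Gamma$, adding $N_k$ to $A^{(\tau)}$ for each $\tau\in F$ raises $\Phi$ by at least $|F|$. By \eqref{eq:dense} and $\nu\le2\mu$, the probability that $X$ agrees with $x^*$ on $N_k$ at all times in $F$ is at most $2q^{-|F|}$. At each time where they disagree on $N_k$, the outputs coincide with probability at most $\gamma/q$, independently over time. Summing over the exact set $F$ of agreements,
\[
\E\,\theta(G_k)\le\sum_{F\subseteq\Gamma}2q^{-|F|}\Big(\frac\gamma q\Big)^{|\Gamma|-|F|}
=2\Big(\frac{1+\gamma}q\Big)^{|\Gamma|}\le\Big(\frac{2+2\gamma}q\Big)^{|\Gamma|}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:key}}
\noindent{\it [Reduction to small steps]:} Write each $T_i$ in binary. Let $\widetilde T_i$ consist of $\ell$ copies of each of its bits, each copy flipped independently with probability $1/3$. Then
\[
0\le H(Y_k\mid\widetilde T^i,G_k)-H(Y_k\mid T^i,G_k)\le H(T^i\mid\widetilde T^i)\longrightarrow0\qquad(\ell\to\infty).
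\]
The left side of \eqref{eq:key} is a finite linear combination of such entropies, so it suffices to prove \eqref{eq:key} for the $\widetilde T_i$. Split each $\widetilde T_i$ into single bits by the chain rule, and give each bit the set $S_i$. The right side of \eqref{eq:key} does not depend on $L$. We may therefore assume that every $T_i$ is a bit with
\begin{equation}\label{eq:soft}
\tfrac13\le\Pr(T_i=1\mid X,T^{i-1})\le\tfrac23.
\end{equation}

\medskip\noindent{\it [The genie]:} We define genie messages $J_0,\dots,J_L$, and write $J^i=(J_0,\dots,J_i)$ and $\mathcal H_i=(T^i,J^i)$. Each $J_i$ will be a function of $(X,T^i)$. Each history $\mathcal H_i$ will determine a configuration $\bA(i)$ such that the law $\mu_i$ of $X$ given $\mathcal H_i$ is $\bA(i)$-dense.

To obtain $J_0$ and $\bA(0)$, apply Lemma \ref{lem:part} to the law of $X$ and the empty configuration. For $i\ge1$, let $\nu_i$ be the law of $X$ given $(\mathcal H_{i-1},T_i)$. Apply Lemma \ref{lem:part} to $\nu_i$ and $\bA(i-1)$. Let $J_i$ be the index of the part containing $X$, and let $\bA(i)$ be the configuration of that part.

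Since $J^{i-1}$ is a function of $(X,T^{i-1})$, the bounds \eqref{eq:soft} also hold given $(X,\mathcal H_{i-1})$. Bayes' rule then gives
\begin{equation}\label{eq:two}
\nu_i\le2\mu_{i-1}.
\end{equation}

\medskip\noindent{\it [Total cost of the genie]:} The entropy bounds of Lemma \ref{lem:part} telescope, so
\[
H(J_0)+\sum_{i=1}^LH(J_i\mid\mathcal H_{i-1},T_i)\le\E[\Phi(\bA(L))]\log(eq)\le n\tri(\bM)\log(eq).
\]
The chain rule gives
\[
H(J^i\mid T^i)=H(J^{i-1}\mid T^{i-1})-I(T_i;J^{i-1}\mid T^{i-1})+H(J_i\mid\mathcal H_{i-1},T_i).
\]
Summing over $i$ and using $H(J^L\mid T^L)\ge0$, we obtain
\begin{equation}\label{eq:cost}
\sum_{i=1}^LI(T_i;J^{i-1}\mid T^{i-1})\le n\tri(\bM)\log(eq).
\end{equation}

\medskip\noindent{\it [Information left for the transmitter's steps]:} Fix $k$. Put $\lambda=\log\frac q{2+2\gamma}$ and $\bar c_i=\E\,c_k(\bA(i))$. The genie does not use $G_k$, so $G_k$ is independent of $(X,\mathcal H_L)$. By \eqref{eq:two}, Lemma \ref{lem:reveal} applies to each value of $(\mathcal H_{i-1},T_i)$ and gives
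\[
I(J_i;Y_k\mid\mathcal H_{i-1},T_i,G_k)\ge(\bar c_i-\bar c_{i-1})\lambda.
\]
Apply the same lemma with $\nu=\mu=\mu_L$, the partition into single points, and the largest configuration. This gives
\[
H(Y_k\mid\mathcal H_L,G_k)\ge(n-\bar c_L)\lambda.
\]
Given $(\mathcal H_0,G_k)$, the outputs of Rx-$k$ in the uses covered by $\bA(0)$ are known, so $H(Y_k\mid\mathcal H_0,G_k)\le(n-\bar c_0)\log q$. By the chain rule and these three bounds,
\begin{align}
\sum_{i=1}^LI(T_i;Y_k\mid\mathcal H_{i-1},G_k)
&=H(Y_k\mid\mathcal H_0,G_k)-H(Y_k\mid\mathcal H_L,G_k)-\sum_{i=1}^LI(J_i;Y_k\mid\mathcal H_{i-1},T_i,G_k)\notag\\
&\le(n-\bar c_0)(\log q-\lambda)\le n\log(2+2\gamma).\label{eq:left}
\end{align}

\medskip\noindent{\it [Combining the bounds]:} For all $i$ and $k$,
\begin{align*}
I(T_i;Y_k\mid T^{i-1},G_k)&\le I(T_i;J^{i-1},Y_k\mid T^{i-1},G_k)\\
&=I(T_i;J^{i-1}\mid T^{i-1})+I(T_i;Y_k\mid\mathcal H_{i-1},G_k).
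\end{align*}
Sum over $i$ and $k\in S_i$. The first term appears at most $m$ times for each $i$, so by \eqref{eq:cost} it contributes at most $nm\tri(\bM)\log(eq)$. The second term is nonnegative, so by \eqref{eq:left} it contributes at most $nK\log(2+2\gamma)$. This proves Lemma \ref{lem:key}, and with it Proposition \ref{prop:hash} and Theorem \ref{thm:main}. \qed

\end{document}
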